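# Locally Private Bandits with a Limited Number of Curators: From Square-Root to Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the regret bounds of Ren, Zhou, Liu and Shroff for locally private bandits with i.i.d. sub-Gaussian noise can be improved. Their model fixes one privacy mechanism for the whole run. We construct an explicit noise density, within 1% of a Gaussian density at every point, on which no fixed mechanism improves the order of regret given by their Sigmoid preprocessing. With $n$ arms and privacy level $\epsilon$, the minimax regret is $\Theta(\epsilon^{-1}\sqrt{nT})$. On the same noise, an agent that may replace the mechanism has regret $O(\epsilon^{-2}n\log T)$ uniformly over all gaps. With $k$ distinct mechanisms, the minimax regret is $\epsilon^{-2}[\sqrt n(\epsilon^2T)^{1/(k+1)}+n]$ up to logarithmic factors. For every $k$, the exponent $1/(k+1)$ is the smallest possible among sub-Gaussian noises that force regret of order $\sqrt T$ on a fixed mechanism.

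## 1 Introduction

### 1.1 Background and motivation

In a multi-armed bandit (MAB) with local differential privacy (LDP), the agent never sees a reward. A *curator* on the user's device randomizes the reward, and the agent learns from the response.

Ren, Zhou, Liu and Shroff [1] define this model with a single mechanism that serves all arms and all rounds. For unbounded rewards, they assume that each reward is a mean in $[0,1]$ plus sub-Gaussian noise whose law is common to all arms. They apply the Sigmoid function before randomizing, and obtain the regret bounds
$$O\Big(\sum_{a:\Delta_a>0}\frac{\log T}{\epsilon^2\Delta_a}\Big)\qquad\text{and}\qquad O\big(\epsilon^{-1}\sqrt{nT\log T}\big).$$
Their lower bound concerns Bernoulli arms, so it does not say what is possible for a given noise law.

There are two natural ways to do better. One is to replace the Sigmoid by a mechanism designed for the noise. The other is to let the agent replace the mechanism as it learns. The second costs no privacy, because each user still answers once through an $\epsilon$-private mechanism. However, every new mechanism must be sent to the users' devices, so we would like to use few of them.

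For Gaussian noise of unit variance, neither way changes the order of the optimal regret. We exhibit a nearly Gaussian noise for which the first way gains only a constant factor, while the second turns $\sqrt T$ into $\log T$.

### 1.2 Problem formulation

**Bandit model.** There are $n\ge2$ arms with unknown means $\mu_1,\dots,\mu_n\in[0,1]$. A pull of arm $a$ has reward $\mu_a+Z$, where $Z$ is a fresh sample of the noise. The noise is *admissible* if $\mathbb Ee^{tZ}\le e^{t^2/2}$ for all real $t$. It then has mean zero and variance at most one, as in [1, Section 3.2]. Its characteristic function is $\phi(\omega)=\mathbb Ee^{\mathrm i\omega Z}$. The agent knows the noise law. This strengthens our lower bounds, and our algorithms rely on it.

**Regret minimization.** Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Let $N_a^t$ count the pulls of arm $a$ in the first $t$ rounds. The regret is $R(T)=\sum_a\Delta_a\mathbb EN_a^T$. We assume $0<\epsilon\le1$ and $T\ge n/\epsilon^2$. The horizon $T$ is known unless we say otherwise.

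**Local differential privacy.** We keep the usual privacy requirement and count the mechanisms that a policy uses.

**Definition 1 ($\epsilon$-DP).** A randomized map $M:\mathbb R\to\mathbb R$ is $\epsilon$-DP if $\mathbb P\{M(x)\in E\}\le e^\epsilon\,\mathbb P\{M(x')\in E\}$ for all real $x,x'$ and Borel sets $E$.

**Definition 2 ($k$-curator policy).** In round $t$, a policy chooses an arm $A^t$ and an $\epsilon$-DP mechanism $M^t$, as measurable functions of its internal randomness and the earlier responses. It then observes $M^t$ applied to the reward. It is a *$k$-curator policy* if $M^1,\dots,M^T$ always contain at most $k$ distinct mechanisms. We write
$$R_k^*(T)=\inf_{k\text{-curator policies}}\ \sup_{\mu\in[0,1]^n}R(T).$$

The case $k=1$ is the model of [1, Definition 2]. The case $k=\infty$ is sequentially interactive LDP. The choice of arms is fully adaptive for every $k$.

**Definition 3 (Chirp noise).** Let $\gamma(x)=\pi^{-1/2}e^{-x^2}$ and $\eta=1/300$. The *chirp noise* has density
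$$f(x)=\frac{\gamma(x)}{\zeta}\Big(1+\eta\sum_{j\ge1}2^{-j}\cos(4^jx^2)\Big),$$
where $\zeta\in[1-\eta,1+\eta]$ is the normalizing constant. In particular, $0.99\le f/\gamma\le1.01$.

### 1.3 Related work

LDP bandits were studied for Bernoulli rewards in [2]. Lower bounds appear in [1, 3], a reduction to non-private algorithms in [4], and heavy-tailed rewards in [5]. The recent work [6] proves risk-sensitive lower bounds at the scale $\epsilon^{-1}\sqrt{nT}$ for Gaussian arms. We know of no earlier result that separates fixed from adaptive mechanisms in the order of the minimax regret of an MAB.

The closest work concerns interaction in locally private learning. Interaction gives an exponential gain for masked parities [8], and extra rounds help for pointer chasing [9]. It also improves the polynomial rate for estimating a quadratic functional of a density [10]. These separations need a growing problem size or a nonparametric model.

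For estimating one mean, the known results mostly point the other way. Non-interactive channels are rate optimal for bounded linear functionals over convex, dominated models, and for the endpoint of a uniform distribution [11]. For a Gaussian mean, one round is optimal up to logarithms [12], and two stages are efficient at high privacy [13]. Under a one-bit constraint, non-adaptive mean estimation is order optimal [14, 15]. Our example has one real parameter per arm, and yet every additional mechanism improves the exponent of $T$. Batched bandits [16] also have a hierarchy, but it comes from restricting the choice of arms.

Several of our ingredients are borrowed:

- The noise is a Weierstrass series in $x^2$. It is modeled on the Hardy–Littlewood series, which is Hölder continuous of order $1/2$ and has Fourier coefficients of size $1/j$ [17, Chapter V]. Correlating with a chirp to obtain a narrow peak is pulse compression from radar [18].
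- Our binary curator is that of [1, 7, 11], with a new preprocessing function.
- Bounding average information by orthogonality is familiar from [8, 19]. Our changes of measure are standard [20].
- The agents use elimination [21], UCB [22], random subsets of doubling sizes as in [23], and MOSS [24].

### 1.4 Main results

The first three results concern the chirp noise.

- **One curator.** We prove $R_1^*(T)=\Theta(\epsilon^{-1}\sqrt{nT})$. The distribution-dependent bound of [1] is also optimal in order, for most values of $\mu^*$ and all gaps (Theorems 1, 2 and 5).
- **Many curators.** With $\log_2T$ curators the regret is $O(\epsilon^{-2}n\log T)$ for all gaps. For large $T$, this order cannot be improved even for noiseless rewards (Theorems 1 and 3).
- **The whole trade-off.** For all $k$, up to factors polylogarithmic in $T$ (Theorems 1, 3 and 4),
$$R_k^*(T)=\widetilde\Theta\Big(\frac{\sqrt n\,(\epsilon^2T)^{1/(k+1)}+n}{\epsilon^2}\Big).\tag{1}$$
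- **The example is extremal.** For every admissible noise, either $R_1^*(T)=o(\sqrt T)$, or $R_k^*(T)=\Omega(T^{1/(k+1)}/\sqrt{\log T})$ for every fixed $k$ (Theorem 5).

All proofs are in the supplementary material.

## 2 Lower bound

The only special property of the chirp noise used in this section is the decay of its characteristic function.

**Lemma 1.** *The chirp noise is admissible, and $|\omega|\,(|\phi(\omega)|+|\phi'(\omega)|)\le20$ for all real $\omega$.*

Let $P_\theta^M$ be the law of $M(\theta+Z)$. We say that $M$ has *budget* $K$ if there is a function $w_M\ge0$ on $[0,1]$ with $\int_0^1w_M\le K$ and
$$D_{\rm KL}(P_\theta^M\|P_{\theta'}^M)\le\epsilon^2(\theta'-\theta)\int_\theta^{\theta'}w_M\qquad\text{for all }0\le\theta\le\theta'\le1.\tag{2}$$

**Lemma 2.** *Under the chirp noise, every $\epsilon$-DP mechanism has budget $K_0$, a universal constant.*

Thus a mechanism has a bounded total amount of Fisher information to spread over the possible means. It can be very informative on a short interval, but the agent must first learn where to place that interval. Theorem 1 shows that this can only be learned in stages, and that each stage needs a new mechanism.

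**Theorem 1 (Lower bound).** *There is a universal $c>0$ such that, under the chirp noise and for every $k\ge1$,*
$$R_k^*(T)\ge\frac c{\epsilon^2}\Big[\frac{\sqrt n\,(\epsilon^2T)^{1/(k+1)}}{k^4}+n\log\frac{e\epsilon^2T}n\Big].$$
*The second term alone is a lower bound for every noise law and any number of curators.*

For one mechanism, the budget also gives a distribution-dependent bound. An agent is *consistent* if $R(T)=o(T^p)$ for every $p>0$ and every $\mu\in[0,1]^n$.

**Theorem 2.** *Consider the chirp noise, an $\epsilon$-DP mechanism $M$, and $\delta\in(0,1)$. There is a set $\Theta\subset[0,1]$ of Lebesgue measure at most $\delta$ with the following property. If $\mu^*\notin\Theta$, every consistent agent that always uses $M$ satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\delta}{K_0\epsilon^2}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$

## 3 Algorithms and upper bounds

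### 3.1 Mechanisms for the chirp noise

#### 3.1.1 Chirp preprocessing

Let $\alpha=(e^\epsilon-1)/(e^\epsilon+1)$, so that $\epsilon/3\le\alpha\le\epsilon$. The following curator takes measurable functions $g_1,\dots,g_m:\mathbb R\to[-1,1]$ as parameters.

> **Curator 1: CTB$(g_1,\dots,g_m)$ (Convert-to-Bernoulli with preprocessing)**
>
> On input $r$:
> 1. Draw $j$ uniformly from $\{1,\dots,m\}$.
> 2. Draw $Y\in\{-1,1\}$ with mean $\alpha g_j(r)$.
> 3. Return $(j,Y)$, encoded as the number $jY$.

For every $r$, each output has probability between $(1-\alpha)/(2m)$ and $(1+\alpha)/(2m)$. The ratio of these bounds is $e^\epsilon$, so the curator is $\epsilon$-DP. With $m=1$ and $g_1(r)=\tanh(r/2)$, it is the Sigmoid curator CTB-S of [1].

The next lemma shows that a constant fraction of the budget can be placed on any interval, however short.

**Lemma 3.** *There is a universal $c_0\in(0,1]$ such that the following holds under the chirp noise. For every closed interval $I\subset[0,1]$ of length $|I|>0$, there is $g_I:\mathbb R\to[-1,1]$ such that $G_I(\theta):=\mathbb Eg_I(\theta+Z)$ is continuously differentiable and*
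$$G_I'(\theta)\ge c_0/\sqrt{|I|}\qquad\text{for all }\theta\in I.$$
*For a short interval with left endpoint $x$, one can take $g_I(r)=\cos\big(\lambda(r-x-2/\lambda)^2\big)$, where $\lambda$ is the largest power of $4$ not exceeding $1/|I|$.*

#### 3.1.2 Logarithmically many curators

If the surviving means lie in an interval of length $s$, Lemma 3 lets the agent halve the interval with $O(\epsilon^{-2}s^{-1}\log T)$ pulls per arm. Each of these pulls has regret at most $s$.

> **Agent 1: LDP-SE-C (successive elimination with chirp preprocessing)**
>
> Set $S\gets[n]$ and $I\gets[0,1]$. For phases $p=0,1,\dots$, until round $T$:
> 1. Install CTB$(g_I)$. Pull each $a\in S$ exactly $N_p=\lceil2^{p+11}\log T/(\alpha c_0)^2\rceil$ times, and let $\bar Y_a$ be its average response.
> 2. Let $\hat\mu_a$ minimize $|\alpha G_I(\theta)-\bar Y_a|$ over $\theta\in I$. Set $x\gets\max_{a\in S}\hat\mu_a$.
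> 3. Set $S\gets\{a\in S:\hat\mu_a\ge x-2^{-p}/4\}$ and $I\gets[x-\frac38 2^{-p},\,x+\frac18 2^{-p}]\cap[0,1]$.

**Theorem 3.** *LDP-SE-C is $\epsilon$-LDP and uses at most $\log_2T$ curators. Under the chirp noise, its regret is $O(\epsilon^{-2}n\log T)$ uniformly over $\mu\in[0,1]^n$.*

**Remark.** i) The factors $1/\Delta_a$, which Theorem 2 forces on a fixed mechanism, have disappeared. ii) By Theorem 1, the bound is optimal up to a constant factor when $T\ge(n/\epsilon^2)^2$. iii) The proof works for every horizon $T\ge2$. Restarting with horizons $2,4,16,256,\dots$ therefore handles an unknown $T$ at a constant-factor cost.

#### 3.1.3 A given number of curators

With few curators, each one must serve many scales of gaps. Let $m=\lceil\log_2T\rceil+1$. For a *focus* $z\in[0,1]$, define
$$I_j=[z-2^{1-j},z+2^{1-j}]\cap[0,1]\quad(1\le j\le m),\qquad M_z=\mathrm{CTB}(g_{I_1},\dots,g_{I_m}).$$
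Given $N$ responses $(j_s,Y_s)$ of $M_z$ on one arm, form the confidence set
$$\mathcal C=\Big\{\theta\in[0,1]:\ \Big|\frac1N\sum_{s=1}^NY_s\mathbf 1\{j_s=j\}-\frac\alpha mG_{I_j}(\theta)\Big|\le\sqrt{\frac{8\log T}N}\ \text{ for all }j\Big\}.$$
Let $l=\min\mathcal C$ and $u=\max\mathcal C$. If $N=0$ or $\mathcal C$ is empty, set $l=0$ and $u=1$. Put
$$\Lambda=128m^2\log T/(\alpha c_0)^2=O(\epsilon^{-2}\log^3T).$$

**Lemma 4.** *If $1\le N\le T$, $\mu_a\in\mathcal C$ and $u\ge z$, then*
$$u-l\le\sqrt{\Lambda(\mu_a-z)_+/N}+2\Lambda/N.$$

An arm therefore behaves as if its variance were proportional to its excess $(\mu_a-z)_+$ over the focus. The agent moves the focus up to the best lower confidence bound seen so far. Extra runs on random subsets of arms make the total excess shrink quickly, which gives the factor $\sqrt n$ in (1).

> **Agent 2: LDP-UCB-C$(k)$ (UCB with chirp preprocessing)**
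>
> Set $\rho=(\epsilon^2T)^{1/(k+1)}$, $H=\lfloor\log_2n\rfloor+1$ and $L\gets0$. For stages $i=1,\dots,k$, until round $T$:
> 1. Set $z\gets L$ and $N_i=\lceil200H\Lambda\rho^{i+1}\rceil$. Install $M_z$.
> 2. For $h=0,\dots,H-1$, independently draw a uniform subset $S_h\subset[n]$ of size $2^h$.
> 3. Call Run$([n],N_i)$, and then Run$(S_h,N_i)$ for each $h$.
>
> If rounds remain after stage $k$, pull any arm with the last curator.
>
> **Run$(S,N)$.** Reset $[l_a,u_a]\gets[0,1]$ for $a\in S$. Repeat $N$ times:
> 1. Choose $a\in\arg\max_{b\in S}u_b$ and set $L\gets\max\{L,l_a\}$.
> 2. If $u_a<L$, return.
> 3. Pull $a$, and recompute $[l_a,u_a]$ from its responses in this run.

**Theorem 4.** *LDP-UCB-C$(k)$ is an $\epsilon$-LDP $k$-curator policy. Under the chirp noise, its regret is*
$$O\Big(k\log^{3/2}(2n)\log^3T\cdot\frac{\sqrt n\,(\epsilon^2T)^{1/(k+1)}+n}{\epsilon^2}\Big)$$
*uniformly over $\mu\in[0,1]^n$.*

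**Remark.** i) For $k\le\log_2T$, Theorems 1 and 4 give (1). For larger $k$ we have $\rho\le2$, and Theorems 1 and 3 give (1). ii) A single replacement of the mechanism already lowers the regret from order $T^{1/2}$ to $\widetilde O(T^{1/3})$.

### 3.2 Mechanisms for other noise laws

Finally, we ask whether another noise could show a larger improvement. Part (i) below is a routine combination of CTB-S and MOSS, included for completeness.

**Theorem 5.** *Fix any admissible noise, and let $\Phi=\sup_\omega|\omega\phi(\omega)|$.*

*(i) $R_1^*(T)=O(\epsilon^{-1}\sqrt{nT})$, with a universal constant.*

*(ii) If $\Phi=\infty$, then $R_1^*(T)=o(\sqrt T)$ for fixed $n,\epsilon$.*

*(iii) If $\Phi<\infty$, then $R_k^*(T)=\Omega\big(T^{1/(k+1)}/\sqrt{\log T}\big)$ for fixed $n,\epsilon,k$.*

**Remark.** i) In order of regret, the chirp noise is a hardest admissible noise for one curator. For large $T$, it is also an easiest one for $\log_2T$ curators. ii) Among admissible noises with $R_1^*(T)\ne o(\sqrt T)$, it has the smallest exponent of $T$ for all $k$ simultaneously.

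## 4 Conclusion

In the additive noise model of [1], the restriction to one mechanism can account for the whole gap between $\sqrt T$ and $\log T$ regret. For an explicit, nearly Gaussian noise, we determined the minimax regret for every number of mechanisms. The bounds match up to constants at both ends (for large $T$) and up to logarithmic factors in between. The algorithms use the noise law and have large constants, so we make no claim about practical horizons.

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 1

The density $f$ is even and at most $2\gamma$. Hence
$$\mathbb Ee^{tZ}=1+\mathbb E[\cosh(tZ)-1]\le1+2(e^{t^2/4}-1)\le e^{t^2/2}.$$

For real $\lambda$, the Gaussian integral gives
$$\Gamma_\lambda(\omega):=\int\gamma(x)e^{\mathrm i\lambda x^2+\mathrm i\omega x}\,dx=(1-\mathrm i\lambda)^{-1/2}\exp\Big(-\frac{\omega^2}{4(1-\mathrm i\lambda)}\Big).\tag{3}$$
We have $\zeta\phi=\Gamma_0+\frac\eta2\sum_{j\ge1}2^{-j}(\Gamma_{4^j}+\Gamma_{-4^j})$, and dominated convergence allows termwise differentiation. With $b=\sqrt{1+\lambda^2}$ and $v=|\omega|/(2b)$,
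$$|\omega|\big(|\Gamma_\lambda(\omega)|+|\Gamma_\lambda'(\omega)|\big)=2\sqrt b\;v(1+v)e^{-v^2}\le4\sqrt b\,\min\{v,1/v\}.$$

Let $b_0=1$, let $b_j=\sqrt{1+16^j}$ for $j\ge1$, and let $v_j=|\omega|/(2b_j)$. Then $2^{-j}\sqrt{b_j}\le2^{1/4}$. Also $b_{j+1}\ge2b_j$, so $\sum_j\min\{v_j,1/v_j\}\le4$. Summing gives
$$|\omega|(|\phi|+|\phi'|)\le16\cdot2^{1/4}/\zeta\le20.\qquad∎$$

### A.2 Proof of Lemma 2

**Smoothing a bounded function.** Let $h$ be bounded and measurable, and put $U(\theta)=\mathbb Eh(\theta+Z)$. Define $h_1(x)=h(x)/(x+\mathrm i)$, so that $\|h_1\|_2\le\sqrt\pi\|h\|_\infty$. Then $U=(\theta+\mathrm i)U_0+U_1$, where
$$U_0(\theta)=\mathbb Eh_1(\theta+Z),\qquad U_1(\theta)=\mathbb E[Zh_1(\theta+Z)].$$

These convolutions are continuous. Their Fourier transforms have moduli $|\hat h_1||\phi|$ and $|\hat h_1||\phi'|$. By Plancherel's theorem and Lemma 1, both are locally absolutely continuous, with
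$$\|U_0\|_2\le\|h_1\|_2,\qquad\|U_0'\|_2\le20\|h_1\|_2,\qquad\|U_1'\|_2\le20\|h_1\|_2.$$
Therefore
$$\|U'\|_{L^2[0,1]}\le(1+20\sqrt2+20)\|h_1\|_2\le50\sqrt\pi\,\|h\|_\infty.\tag{4}$$

**Applying this to a mechanism.** Let $\nu$ be the law of $M(0)$. The Borel $\sigma$-field is countably generated, so $M(x)$ has a jointly measurable density $q(x,y)$ with respect to $\nu$. By privacy, we may take $e^{-\epsilon}\le q\le e^\epsilon$.

The density of $P_\theta^M$ is $p_\theta(y)=\mathbb Eq(\theta+Z,y)\ge e^{-1}$. For each $y$, (4) applies to $h=q(\cdot,y)-1$, which satisfies $\|h\|_\infty\le2\epsilon$. Bounding the KL divergence by the $\chi^2$ divergence and using Cauchy–Schwarz,
$$D_{\rm KL}(P_\theta^M\|P_{\theta'}^M)\le e\int(p_\theta-p_{\theta'})^2\,d\nu\le e(\theta'-\theta)\int_\theta^{\theta'}\!\!\int(\partial_xp_x)^2\,d\nu\,dx.$$
Thus (2) holds with
$$w_M(x)=e\,\epsilon^{-2}\int(\partial_xp_x)^2\,d\nu.\tag{5}$$
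By (4) and Tonelli's theorem, $\int_0^1w_M\le10^4\pi e=:K_0$. ∎

### A.3 Proof of Theorem 1

We use two standard facts. Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ responses. Note that $A^{t+1}$ and $M^{t+1}$ are $\mathcal F_t$-measurable.

**Fact 1 (Change of measure).** Let $\mathbb P$ and $\mathbb Q$ be the laws of one policy under mean vectors $\mu$ and $\mu'$. For a stopping time $\tau\le T$, put
$$d=\mathbb E_{\mathbb P}\sum_{t\le\tau}D_{\rm KL}\big(P^{M^t}_{\mu_{A^t}}\big\|P^{M^t}_{\mu'_{A^t}}\big).$$
Every $E\in\mathcal F_\tau$ satisfies
$$\mathbb P(E)\le2\mathbb Q(E)+d\qquad\text{and}\qquad\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-d}.$$

Indeed, by the chain rule, $d$ is the divergence between the transcripts stopped at $\tau$. The first bound follows from the Donsker–Varadhan inequality applied to $\mathbf 1_E$. The second is the Bretagnolle–Huber inequality [20, Chapter 14].

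**Fact 2 (One-sided Hardy–Littlewood inequality).** For integrable $w\ge0$ and $D>0$, the set of $\theta$ with $\sup_{s>0}s^{-1}\int_\theta^{\theta+s}w>D$ has measure at most $\|w\|_1/D$. The same holds for averages to the left of $\theta$ [17, Chapter I].

Fix a policy, and let $R$ be its worst-case regret.

**Step 1: the logarithmic term.** For any noise, two response laws of an $\epsilon$-DP mechanism have likelihood ratio in $[e^{-\epsilon},e^\epsilon]$. Their divergence is therefore at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$.

Under $\mu=(\frac12,0,\dots,0)$, some arm $a\ne1$ has $\mathbb EN_a^T\le4R/n$. Obtain $\mu'$ by raising its mean to $1$, and let $E=\{N_1^T\le T/2\}$. The pulled gaps sum to at least $T/4$ on $E$ under $\mu$, and on $E^c$ under $\mu'$. Fact 1 gives
$$8R/T\ge\tfrac12\exp(-8\epsilon^2R/n).$$
With $x=8\epsilon^2R/n$ and $y=\epsilon^2T/n\ge1$, this reads $xe^x\ge y/2$. It implies $x\ge1/3$. Since $2x\le e^x$, it also implies $x\ge\frac12\log y$. Hence
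$$R\ge\frac n{40\epsilon^2}\log\frac{e\epsilon^2T}n.\tag{6}$$

**Step 2: information levels.** We now prove the following for any noise. If a $k$-curator policy uses only mechanisms of budget $K\ge1$, then
$$R\ge\frac{\sqrt n\,\rho}{4096\,k^4K\epsilon^2},\qquad\text{where }\rho=(\epsilon^2T)^{1/(k+1)}.\tag{7}$$
Together with (6) and Lemma 2, this proves the theorem. If $\rho^2<n$, then (7) follows from (6). So assume $\rho^2\ge n$.

For $\theta\in[0,\frac12]$, define the *level* of a mechanism by
$$J_M(\theta)=\sup_{\theta<\theta'\le1}\frac{D_{\rm KL}(P_\theta^M\|P_{\theta'}^M)}{\epsilon^2(\theta'-\theta)^2}.$$
By (2) and Fact 2,
$$\big|\{\theta:J_M(\theta)>D\}\big|\le K/D.\tag{8}$$
For $1\le i\le k$, set
$$D_i=1024k^5K^2\rho^{i-1},\qquad N_i=\lfloor\rho^{i+1}/\epsilon^2\rfloor.$$
Then $N_i\le T$ and $\rho^{i+1}/2\le\epsilon^2N_i\le\rho^{i+1}$. For each $\theta$, define the stopping times
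$$\tau_i=\min\{t\ge0:\ t=N_i\text{ or }J_{M^{t+1}}(\theta)>D_i\}$$
and the events
$$\begin{aligned}
B_0&=\{J_{M^1}(\theta)>D_1\},\\
B_i&=\{\tau_i<N_i,\ J_{M^{\tau_i+1}}(\theta)>D_{i+1}\}&&(1\le i<k),\\
C_i&=\{\tau_i=N_i\}&&(1\le i\le k).
\end{aligned}$$
On $B_i$ the policy skips a level. On $C_i$ it stays at or below level $D_i$ for $N_i$ rounds. For $i\ge1$, both events belong to $\mathcal F_{\tau_i}$.

At least one of these $2k$ events always occurs. Otherwise the policy would use a mechanism with level in each of
$$[0,D_1],\ (D_1,D_2],\ \dots,\ (D_{k-1},D_k],\ (D_k,\infty],$$
which requires $k+1$ distinct mechanisms.

**Step 3: skipping a level is unlikely.** Let $\mathbb P_\theta$ be the law when all arms have mean $\theta$. For an event $B$ that depends on $\theta$, write $\bar{\mathbb P}(B)=2\int_0^{1/2}\mathbb P_\theta(B)\,d\theta$.

The law of $M^1$ does not depend on $\theta$, so (8) gives $\bar{\mathbb P}(B_0)\le2K/D_1\le1/(2k)$.

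For $1\le i<k$, consider the random set
$$\Theta=\{x\in[0,\tfrac12]:\ J_{M^t}(x)>D_{i+1}\text{ for some }t\le T\}.$$
It is determined by the transcript, and (8) gives $|\Theta|\le kK/D_{i+1}$. The event $B_i$ implies $\theta\in\Theta$.

Put $s=16k^2K/D_{i+1}\le\frac12$. Every mechanism used in rounds $t\le\tau_i$ has level at most $D_i$ at $\theta$. Fact 1 therefore gives, for $0<u\le s$,
$$\mathbb P_\theta(B_i)\le2\,\mathbb P_{\theta+u}\{\theta\in\Theta\}+\epsilon^2N_iD_is^2.$$
Average over $u$ and $\theta$, and substitute $\theta'=\theta+u$:
$$\bar{\mathbb P}(B_i)\le\frac4s\int_0^1\mathbb E_{\theta'}|\Theta|\,d\theta'+\rho^{i+1}D_is^2\le\frac1{4k}+\frac{256k^4K^2}{D_1}=\frac1{2k}.$$

The events $B_0,\dots,B_{k-1}$ thus have total $\bar{\mathbb P}$-probability at most $\frac12$. By Step 2, there are $i$ and $\theta\le\frac12$ with $\mathbb P_\theta(C_i)\ge\delta:=1/(2k)$.

**Step 4: staying at a low level is costly.** Fix this $i$ and $\theta$, and write $N,D,\tau$ for $N_i,D_i,\tau_i$. Put
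$$\Delta=\sqrt{\frac{\delta n}{4\epsilon^2DN}}.$$
Since $\epsilon^2N\ge\rho^2/2\ge n/2$, we have $\Delta\le\frac12$. Let $\mathbb Q_a$ be the law when arm $a$ has mean $\theta+\Delta$ and the other arms have mean $\theta$. Let $E_a=C_i\cap\{N_a^\tau\le N/2\}$.

At most one arm has $N_a^\tau>N/2$, so $\frac1n\sum_a\mathbb P_\theta(E_a)\ge\delta/2$. Fact 1 gives
$$\mathbb P_\theta(E_a)\le2\mathbb Q_a(E_a)+\epsilon^2D\Delta^2\,\mathbb E_\theta N_a^\tau.$$
The average over $a$ of the last term is at most $\epsilon^2D\Delta^2N/n=\delta/4$. So some arm has $\mathbb Q_a(E_a)\ge\delta/8$. On $E_a$, the other arms are pulled at least $N/2$ times. Hence
$$R\ge\frac{\delta N\Delta}{16}=\frac{\delta^{3/2}}{32}\sqrt{\frac{nN}{\epsilon^2D}}\ge\frac{\delta^{3/2}}{32}\cdot\frac{\sqrt n\,\rho}{\epsilon^2\sqrt{2D_1}},$$
which is (7). ∎

### A.4 Proof of Theorem 2

Let $\Theta$ consist of the point $1$ and all points where some left average of $w_M$ exceeds $K_0/\delta$. By Lemma 2 and Fact 2, $|\Theta|\le\delta$.

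Suppose $\mu^*\notin\Theta$, and fix a suboptimal arm $a$. Obtain $\mu'$ by raising its mean to some $\theta\in(\mu^*,1]$. For $E=\{N_a^T>T/2\}$, consistency gives $\mathbb P(E)+\mathbb Q(E^c)=o(T^{p-1})$ for every $p>0$. Fact 1 then yields
$$\liminf_{T\to\infty}\frac{\mathbb EN_a^T\cdot D_{\rm KL}(P^M_{\mu_a}\|P^M_\theta)}{\log T}\ge1.$$
As $\theta\downarrow\mu^*$, the upper bound (2) on this divergence tends to
$$\epsilon^2\Delta_a\int_{\mu_a}^{\mu^*}w_M\le K_0\epsilon^2\Delta_a^2/\delta.$$
Thus $\liminf\mathbb EN_a^T/\log T\ge\delta/(K_0\epsilon^2\Delta_a^2)$. Multiply by $\Delta_a$ and sum over the suboptimal arms. ∎

### A.5 Proof of Lemma 3

**Short intervals.** Let $\lambda\ge4$ be a power of $4$, and put $V(u)=\mathbb E\cos(\lambda(u+Z)^2)$. For real $\xi$, let $b=1-\mathrm i(\lambda-\xi)$. By (3),
$$\Psi_\xi(u):=\int\gamma(x)e^{\mathrm i\lambda(u+x)^2-\mathrm i\xi x^2}\,dx=b^{-1/2}\exp\big(\mathrm i\lambda u^2-\lambda^2u^2/b\big).$$
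Expanding $f$ gives
$$\zeta V=\operatorname{Re}\Big[\Psi_0+\frac\eta2\sum_{j\ge1}2^{-j}(\Psi_{4^j}+\Psi_{-4^j})\Big].$$
By dominated convergence, $V$ is continuously differentiable and the series can be differentiated termwise. We bound the derivative when $v:=\lambda u\in[-2,-1]$.

The term $\xi=\lambda$ has weight $\eta/(2\sqrt\lambda)$, and $\operatorname{Re}\Psi_\lambda(u)=e^{-v^2}\cos(v^2/\lambda)$. Its contribution to $\zeta V'(u)$ is
$$\eta\sqrt\lambda\,|v|e^{-v^2}\Big[\cos\frac{v^2}\lambda+\frac1\lambda\sin\frac{v^2}\lambda\Big]\ge\eta e^{-4}\sqrt\lambda.$$
Here we used $|v|e^{-v^2}\ge2e^{-4}$, $0<v^2/\lambda\le1$ and $\cos1\ge\frac12$.

Every other term has $|b|\ge3\lambda/4$ and $\operatorname{Re}(1/b)>0$. Therefore
$$|\Psi_\xi'(u)|\le|b|^{-1/2}\cdot2|u|\Big(\lambda+\frac{\lambda^2}{|b|}\Big)\le\frac{11}{\sqrt\lambda}.$$
The weights of these terms sum to at most $2$, and $\zeta\le2$. So there is a universal $\lambda_0\ge4$ such that
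$$V'(u)\ge\tfrac14\eta e^{-4}\sqrt\lambda\qquad\text{for }\lambda\ge\lambda_0\text{ and }u\in[-2/\lambda,-1/\lambda].$$

Suppose $|I|\le1/(4\lambda_0)$, and take $\lambda$ and $g_I$ as in the statement. Then $\lambda>1/(4|I|)\ge\lambda_0$ and $G_I(\theta)=V(\theta-x-2/\lambda)$. For $\theta\in I$, the argument of $V$ lies in $[-2/\lambda,-1/\lambda]$. Hence $G_I'\ge\eta e^{-4}/(8\sqrt{|I|})$ on $I$.

**Long intervals.** For any admissible noise, $\mathbb P\{|Z|\le2\}\ge\frac34$. So for $\theta\in[0,1]$,
$$\frac d{d\theta}\mathbb E\tanh\frac{\theta+Z}2\ge\frac3{8\cosh^2(3/2)}\ge\frac1{16}.\tag{9}$$
If $|I|>1/(4\lambda_0)$, take $g_I(r)=\tanh(r/2)$. The lemma follows with $c_0=\min\{\eta e^{-4}/8,\ 1/(32\sqrt{\lambda_0})\}$. ∎

### A.6 Proof of Theorem 3

Each phase uses one $\epsilon$-DP curator. A phase $p\ge1$ starts only if $T>N_{p-1}\ge2^{p+1}$. So there are at most $\log_2T$ phases.

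At most $T$ averages $\bar Y_a$ are computed. By Hoeffding's inequality, with probability at least $1-2T^{-3}$, all of them satisfy
$$|\bar Y_a-\alpha G_I(\mu_a)|\le\sqrt{8\log T/N_p}\le\alpha c_02^{-p/2}/16.$$
The complementary event contributes $O(1)$ regret, so assume these bounds hold.

We claim that at the start of phase $p$, the set $S$ contains an optimal arm, all means of arms in $S$ lie in $I$, and $0<|I|\le2^{-p}$. This holds for $p=0$. If it holds for $p$, then $G_I'\ge c_02^{p/2}$ on $I$. Hence $|\hat\mu_a-\mu_a|\le2^{-p}/8$ for $a\in S$. The optimal arm therefore survives, and every survivor has its mean in the new interval. That interval has positive length at most $2^{-p-1}$, which proves the claim.

A suboptimal arm $a$ is thus pulled in phase $p$ only if $2^p\le1/\Delta_a$. Its total regret is at most
$$\Delta_a\sum_{p:\,2^p\le1/\Delta_a}N_p\le\frac{2^{13}\log T}{(\alpha c_0)^2}.$$
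Sum over the arms and use $\alpha\ge\epsilon/3$. ∎

### A.7 Proof of Lemma 4

Let $W=u-l$ and $d=\max\{|u-z|,|l-z|\}$. Since $u\ge z$ and $l\le\mu_a$, we have $d\le(\mu_a-z)_++W$.

Take the largest $j\le m$ with $d\le2^{1-j}$. Then $l,u\in I_j$ and $|I_j|\le2^{2-j}\le4(d+1/T)$. Both $l$ and $u$ belong to $\mathcal C$, so Lemma 3 gives
$$\frac{c_0W}{\sqrt{|I_j|}}\le G_{I_j}(u)-G_{I_j}(l)\le\frac{2m}\alpha\sqrt{\frac{8\log T}N}.$$
Squaring and using $1/T\le\Lambda/N$,
$$W^2\le\frac\Lambda N\Big((\mu_a-z)_++W+\frac\Lambda N\Big).$$
For $b,c\ge0$, the inequality $W^2\le bW+c$ implies $W\le b+\sqrt c$. This gives the claim. ∎

### A.8 Proof of Theorem 4

The policy installs one $\epsilon$-DP curator per stage, so it is a $k$-curator policy.

**The good event.** Say that a *failure* occurs when a computed confidence set omits the mean of its arm. Condition on the history just before the first pull of an arm in a run. The responses of that arm in that run are then an initial segment of an i.i.d. sequence.

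Apply Hoeffding's inequality, with a union bound over $T$ starting rounds, $T$ sample sizes and $m\le T$ indices. A failure has probability at most $2/T$, so failures contribute at most $2$ to the regret.

Without a failure, $L\le\mu^*$ at all times, so Run$([n],\cdot)$ never returns early. Since $N_k\ge\Lambda\epsilon^2T\ge T$, all $T$ rounds then fall within the $k$ stages.

**One run.** Consider Run$(S,N)$ with focus $z$, and suppose no failure occurs before it ends. Put $\mu_S^*=\max_{a\in S}\mu_a$ and
$$\kappa(S)=\sqrt{\frac\Lambda N\sum_{a\in S}(\mu_a-z)_+}+\frac{3\Lambda|S|}N.$$
For an arm pulled $n_a\ge1$ times in this run, let $W_a$ be the width $u_a-l_a$ just before its last pull. At that moment $u_a\ge L\ge z$. Lemma 4 and $W_a\le1\le\Lambda$ give
$$n_aW_a\le\sqrt{\Lambda n_a(\mu_a-z)_+}+3\Lambda.$$
By Cauchy–Schwarz and $\sum_an_a\le N$,
$$\sum_an_aW_a\le N\kappa(S).\tag{10}$$

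If the run is not cut off by the horizon, then at its end
$$L\ge\mu_S^*-\kappa(S).\tag{11}$$
Indeed, an early return means $L>\max_au_a\ge\mu_S^*$. Otherwise $\sum_an_a=N$, and (10) gives an arm with $W_a\le\kappa(S)$. At its last pull, $L\ge l_a=u_a-W_a\ge\mu_S^*-\kappa(S)$.

**Regret of one stage.** In the first run of stage $i$, each pulled arm has $\Delta_a\le W_a$. By (10), this run has regret at most $N_i\kappa([n])$.

In each later run, (11) gives $L\ge\mu^*-\kappa([n])$ from the start. A pulled arm has $\mu_a\ge u_a-W_a\ge L-W_a$ at its last pull, so $\Delta_a\le W_a+\kappa([n])$. Since $\kappa(S)\le\kappa([n])$, such a run has regret at most $2N_i\kappa([n])$.

Let $z_i$ be the focus of stage $i$. Define $E_i=\sum_a(\mu_a-z_i)_+$ if stage $i$ begins with no earlier failure, and $E_i=0$ otherwise. Without a failure, the regret of stage $i$ is at most
$$(2H+1)\big(\sqrt{\Lambda N_iE_i}+3\Lambda n\big).\tag{12}$$

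**The total excess shrinks.** We prove by induction that
$$\mathbb EE_i\le n\rho^{1-i}.\tag{13}$$
This is clear for $i=1$. Condition on a history in which stage $i$ begins with no earlier failure; on other histories $E_{i+1}=0$.

Put $S_H=[n]$. Assign each arm $a$ to the least $h\in\{0,\dots,H\}$ with $\mu^*_{S_h}\ge\mu_a$. The number of arms assigned to $h$ is at most $X_h$, where
$$X_0=n,\qquad X_h=\#\{a:\mu_a>\mu^*_{S_{h-1}}\}\quad(h\ge1).$$
If the stage is completed without a failure, (11) shows that an arm assigned to $h$ has $(\mu_a-z_{i+1})_+\le\kappa(S_h)$. Otherwise $E_{i+1}=0$. In both cases,
$$E_{i+1}\le\sum_{h=0}^HX_h\,\kappa(S_h).$$

The expected number of arms strictly better than every member of a uniform $b$-subset is at most $(n-b)/(b+1)$. So $\mathbb EX_h\le2n2^{-h}$. By Jensen's inequality and $n\le2^H$, for every $h\le H$,
$$\mathbb E\kappa(S_h)\le\sqrt{\frac{\Lambda2^hE_i}{nN_i}}+\frac{3\Lambda2^h}{N_i}.$$
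Under our conditioning, $X_h$ depends only on $S_{h-1}$, and $\kappa(S_h)$ depends only on $S_h$. They are therefore independent. Sum over $h$, using $2\sum_h2^{-h/2}\le7$, and remove the conditioning with Jensen's inequality:
$$\mathbb EE_{i+1}\le7\sqrt{\frac{\Lambda n\,\mathbb EE_i}{N_i}}+\frac{12H\Lambda n}{N_i}\le\frac{7n\rho^{-i}}{\sqrt{200}}+\frac{12n\rho^{-i-1}}{200}\le n\rho^{-i}.$$
This proves (13).

**Summing over the stages.** Since $N_i\le201H\Lambda\rho^{i+1}$, (13) bounds the expectation of (12) by
$$(2H+1)\,\Lambda\,\big(\sqrt{201Hn}\,\rho+3n\big).$$
Summing over the $k$ stages completes the proof. ∎

### A.9 Proof of Theorem 5

We use the following result of [24]. For $n$ arms with i.i.d. rewards in $[0,1]$ and a known horizon $T$, MOSS has regret $O(\sqrt{nT})$, with a universal constant.

**(i)** Use CTB with the single function $\tanh(r/2)$, and give $(1+Y)/2$ to MOSS. By (9), the gap of arm $a$ in these responses is at least $\alpha\Delta_a/32$. The regret is therefore $O(\alpha^{-1}\sqrt{nT})$.

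**(ii)** Fix $\omega\ge1$ with $\phi(\omega)\ne0$. Use the single curator CTB$(g_1,g_2,g_3)$ with
$$g_1(r)=\tanh(r/2),\qquad g_2(r)=\sin\omega r,\qquad g_3(r)=\cos\omega r.$$

First pull each arm $O(\omega^2\epsilon^{-2}\log T)$ times. By (9) and Hoeffding's inequality, the averages of $Y\mathbf 1\{j=1\}$ determine all means to within $1/(8\omega)$, except with probability $1/T$. Let $x$ be the largest estimate, and keep the arms whose estimates are at least $x-1/(4\omega)$. When the estimates are accurate, an optimal arm is kept, and every kept arm has $|\mu_a-x|\le1/\omega$.

Put $\psi=\omega x+\arg\phi(\omega)$. From each later response, form
$$V=Y\big(\mathbf 1\{j=2\}\cos\psi-\mathbf 1\{j=3\}\sin\psi\big)\in[-1,1].$$
On arm $a$, its mean is $\frac\alpha3|\phi(\omega)|\sin(\omega(\mu_a-x))$. This increases in $\mu_a$ with slope at least $\alpha|\omega\phi(\omega)|/6$ on $|\mu_a-x|\le1/\omega$. Running MOSS on $(1+V)/2$ over the kept arms gives, for a universal $C$,
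$$\limsup_{T\to\infty}\frac{R_1^*(T)}{\sqrt T}\le\frac{C\sqrt n}{\epsilon\,|\omega\phi(\omega)|}.$$
If $\Phi=\infty$, the right side can be made arbitrarily small by the choice of $\omega$.

**(iii)** Let $B=1+2\sqrt{\log T}$. Given a $k$-curator policy, replace each mechanism $M$ by $x\mapsto M(x\mathbf 1\{|x|\le B\})$. The result is again a $k$-curator policy. Except with probability $2/T$, all $T$ rewards lie in $[-B,B]$. So the regret changes by at most $2$ on every instance.

For a modified mechanism, the function $h=q(\cdot,y)-1$ of Section A.2 can be taken to vanish outside $[-B,B]$. Hence $\|h\|_2^2\le8B\epsilon^2$.

Since $\Phi<\infty$, we have $\phi\in L^2$, so the noise has a density. The function $U(\theta)=\mathbb Eh(\theta+Z)$ is then continuous. By Plancherel's theorem, it is locally absolutely continuous with $\|U'\|_2\le\Phi\|h\|_2$. As in Section A.2, (2) holds with the function (5). So every modified mechanism has budget
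$$K=\max\{1,\,8e\Phi^2B\}=O(\sqrt{\log T}).$$
The claim now follows from (7). ∎
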